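# Free energy expansion of the spin glass with finite connectivity to all orders at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-field Ising spin glass on a graph with Poissonian connectivity of mean $z$, with binary or Gaussian couplings. Its free energy has long been expanded formally in $1/z$ around the Sherrington–Kirkpatrick model. We prove that, at every fixed positive temperature in the spin glass phase, this expansion exists to all orders and is an asymptotic series for the true free energy. Up to an error $O(z^{-K-1})$, the free energy is given by an explicit Parisi formula with one term for each tree with at most $K$ edges. We show that the solution with continuous replica symmetry breaking deforms smoothly when these terms are added, and we obtain a formula for the second-order coefficient. The proof uses the recently established Mézard–Parisi formula and structure of the Parisi measure. We do not treat the zero-temperature limit or the convergence of the series.

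## 1 Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model is determined by one function of one variable [1]. At finite connectivity [2] the overlaps of any number of replicas enter. Mézard and Parisi [3] proposed a variational formula for this case. One inequality was proved in [4, 5], and the other recently by Panchenko [6] and by OpenAI [7]. The formula is an infimum over hierarchies of distributions of unbounded depth, and it does not say how to evaluate this infimum in the spin glass phase.

The classical way to evaluate it is to expand in the inverse connectivity. The first correction was studied by De Dominicis and Goldschmidt [8] with one step of replica symmetry breaking (RSB), and by Parisi and Tria [9] with two. Boschi and Parisi [10] considered the formal series $\sum_k f_k(\beta)z^{-k}$ around the solution with infinitely many steps, and studied $f_1$ at low temperature. The rigorous results that we know in the literature concern the leading term: convergence to the SK free energy [11], and the corresponding result for ground states [12].

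The coefficient $f_1$ is computed on the unperturbed solution. From $f_2$ on, one needs the response of the order parameter, and it is not clear that a regular response exists. The SK solution is marginally stable, and the Parisi functional is very flat around it. A staircase approximation with steps of width $h$ costs only $O(h^4)$, although it moves the overlaps by an amount of order $h$. A perturbation that gained $h^2/z$ from such a staircase would already spoil the continuous calculation at second order.

Here we prove that the expansion is valid to all orders at every fixed temperature $0<T<1$, in zero field, for Poissonian connectivity and binary or Gaussian couplings. There are two main steps. First, the overlaps of four or more replicas can be eliminated, and what remains is a sum over finite trees of solutions of the Parisi equation. Second, an exact cancellation shows that every term of this sum is at least as flat as the SK functional.

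Section 2 describes the model and states the results. Section 3 reduces the Mézard–Parisi functional to the sum over trees, and Section 4 minimizes this sum. In Section 5 we construct Mézard–Parisi order parameters that attain the minimum to the required accuracy. In Section 6 we evaluate $f_1$ and $f_2$. Regularity estimates are collected in the Appendix.

## 2 The large $z$ expansion for Poissonian connectivity

### 2.1 The general setting

Each pair among $N$ spins $\sigma_i=\pm1$ is linked with probability $z/N$. The Hamiltonian and the free energy are
$$H_N=-\frac1{\sqrt z}\sum_{\text{links}}J_{ij}\sigma_i\sigma_j,\qquad f(z,\beta)=-\lim_{N\to\infty}\frac1{\beta N}\,\mathbb E\ln\sum_\sigma e^{-\beta H_N}.$$
The $J_{ij}$ are independent copies of $J$, which is either a symmetric sign or a standard Gaussian. Put
$$\tau=\tanh(\beta J/\sqrt z),\qquad \lambda_k=z\,\mathbb E\tau^k. \tag{1}$$
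For even $k$, $\lambda_k$ has an asymptotic series in $1/z$ whose coefficients are polynomials in $\beta$. In particular $\lambda_2=\beta^2+O(1/z)$ and $\lambda_k=O(z^{1-k/2})$.

If $\beta\le1$, then $\lambda_2<1$ and $-\beta f=\ln2+\frac z2\mathbb E\ln\cosh(\beta J/\sqrt z)$ by [11], so the expansion is elementary. Our main result covers all the other positive temperatures.

**Theorem 1.** *There are $C^\infty$ functions $f_0=f_{SK},f_1,f_2,\dots$ on $(1,\infty)$ such that, for every $K$,*
$$f(z,\beta)=\sum_{k=0}^K\frac{f_k(\beta)}{z^k}+O(z^{-K-1})\qquad(z\to\infty),$$
*uniformly for $\beta$ in compact subsets of $(1,\infty)$.*

### 2.2 Continuous replica symmetry breaking on trees

Fix $K\ge1$, and let $\sum_k'$ denote the sum over $k=4,6,\dots,2K+2$. For the moment we regard $\lambda=(\lambda_2,\lambda_4,\dots,\lambda_{2K+2})$ as a free parameter near $\lambda^\beta=(\beta^2,0,\dots,0)$.

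Let $x(s)$ be the distribution function of a probability measure on $[0,1]$. It is the inverse of the usual $q(x)$. Let $T$ be a finite tree with $|T|$ edges. Give each vertex a field $y_i$ and each edge a parameter $t_e\in(-\frac12,\frac12)$, and solve
$$\partial_s\phi_T+\frac{\lambda_2}2\Big(\Delta\phi_T+x(s)|\nabla\phi_T|^2\Big)=0,\qquad 
\phi_T(1,y;t)=\ln\sum_\sigma e^{y\cdot\sigma}\prod_{e=\{i,j\}}(1+t_e\sigma_i\sigma_j). \tag{2}$$
Here $\nabla$ and $\Delta$ act on $y$. The associated diffusion is
$$dY_s=\lambda_2x(s)\nabla\phi_T(s,Y_s)\,ds+\sqrt{\lambda_2}\,dB_s,\qquad Y_0=0. \tag{3}$$

Write $[t^k]$ for the $k$-th Taylor coefficient at $t=0$, and set $D_T=\prod_{e\in T}\sum_k'\lambda_k[t_e^k]$. Define
$$\mathcal P_K(x;\lambda)=\sum_{|T|\le K}\frac{D_T\phi_T(0,0;t)}{|\mathrm{Aut}\,T|}-\frac{\lambda_2}2\int_0^1s\,x(s)\,ds, \tag{4}$$
where the sum is over isomorphism classes. The tree with one vertex, together with the integral, gives the Parisi functional $\mathcal P_{SK}(x;\lambda_2)$ at inverse temperature $\sqrt{\lambda_2}$.

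**Theorem 2.** *Let $\beta>1$ and $K\ge1$. For $\lambda$ in a neighbourhood of $\lambda^\beta$, the functional $\mathcal P_K(\cdot;\lambda)$ has a unique minimizer among distribution functions. It has the form*
$$x_\lambda(s)=p_\lambda(s/q_\lambda)\quad(s<q_\lambda),\qquad x_\lambda(s)=1\quad(s\ge q_\lambda), \tag{5}$$
*where $0<q_\lambda<1$, $p_\lambda\in C^1[0,1]$, $p_\lambda(0)=0$, $p_\lambda'>0$ and $p_\lambda(1)<1$. The pair $(p_\lambda,q_\lambda)\in C[0,1]\times\mathbb R$ and the minimum $\Pi_K(\lambda)$ are $C^\infty$ functions of $\lambda$.*

**Theorem 3.** *Let $\lambda$ be given by (1). Uniformly for $\beta$ in compact subsets of $(1,\infty)$,*
$$-\beta f(z,\beta)=\Pi_K(\lambda)+{\sum_k}'\frac{\lambda_k}{2k}+O(z^{-K-1}).$$

Theorem 1 follows by inserting the series for the $\lambda_k$ into the Taylor expansion of $\Pi_K$ at $\lambda^\beta$.

### 2.3 Two known results

**The Mézard–Parisi formula.** Fix $r\ge1$ and $0<x_0<\dots<x_{r-1}<1$. Let $(V_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with these parameters. If $\alpha\wedge\alpha'$ is the depth of the last common ancestor of two leaves sampled from it, then $\mathbb P(\alpha\wedge\alpha'\le j)=x_j$.

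A *trial* consists of these parameters and a function $S(\omega_0,\dots,\omega_r)\in[-1,1]$ of independent random variables. Attach an independent copy of $\omega_j$ to each node of depth $j$, and let $S_\alpha$ be the value of $S$ along the path to $\alpha$. With independent copies $S^i,\tau_i$ and a Poisson variable $d$ of mean $z$, put
$$\mathcal B(S)=\mathbb E\ln\sum_{\alpha}V_\alpha\sum_{\sigma=\pm1}\prod_{i\le d}(1+\tau_i\sigma S^i_\alpha)-\frac z2\,\mathbb E\ln\sum_\alpha V_\alpha(1+\tau S^1_\alpha S^2_\alpha). \tag{6}$$
Theorem 2.1 of [6] states that
$$-\beta f=\frac z2\,\mathbb E\ln\cosh(\beta J/\sqrt z)+\inf_S\mathcal B(S). \tag{7}$$
Allowing the root variable $\omega_0$ does not change the infimum [6, Section 4.4]. In [6] the second term of (6) contains a Poisson number of independent links. The two forms agree by the additivity recalled in Section 3.1.

The first term of (7) equals $\lambda_2/4+\sum_k'\lambda_k/(2k)+O(z^{-K-1})$. Theorem 3 is therefore equivalent to
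$$\inf_S\mathcal B(S)=\Pi_K(\lambda)-\lambda_2/4+O(z^{-K-1}). \tag{8}$$

**The SK order parameter.** For every $\beta>1$, the minimizing measure of $\mathcal P_{SK}(\cdot;\beta^2)$ consists of a smooth density on an interval $[0,q_\beta]$ and a positive atom at $q_\beta\in(0,1)$ [13, Theorem 1.1]. The density is strictly positive on the closed interval [14, Appendix B]. Both results are due to Lopatto. Thus the minimizer $x_\beta$ has the form (5), with a profile $p_\beta$ that has the properties listed there.

## 3 Reduction to a sum over trees

In this section and in Section 5, $z$ is large. Constants depend on $K$ and on the compact range of $\beta$, but never on the trial or on its depth.

For Gaussian couplings we replace $\tau$ by $\tau1_{\{|J|\le z^{1/4}\}}$. Deleting a link changes a logarithm in (6) by at most $2\beta|J|/\sqrt z$. Hence the truncation changes $\mathcal B$, uniformly in $S$, and each $\lambda_k$ by less than any power of $1/z$. This is harmless by Theorem 2, whose proof does not use this section. We may thus assume $|\tau|\le\beta z^{-1/4}$.

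### 3.1 The overlaps of many replicas

Fix a cascade. A *site* is a function $W(\omega_0,\dots,\omega_r;\sigma)\ge0$ such that $Z=\sum_{\sigma=\pm1}W$ satisfies $\mathbb E(Z+1/Z)<\infty$. Put
$$\mathcal L(W)=\mathbb E\ln\sum_{\alpha,\sigma}V_\alpha W_\alpha(\sigma).$$
Sample replicas $(\alpha^a,\sigma^a)$ with probability proportional to $V_\alpha W_\alpha(\sigma)$, and write $\langle\cdot\rangle$ for their average. The *shape* of $k$ replicas is the array $\theta=(\alpha^a\wedge\alpha^b)_{a\ne b}$. The *multi-overlap* is
$$Q^W_k(\theta)=\frac{\mathbb E\langle1_\theta\,\sigma^1\cdots\sigma^k\rangle}{\mathbb E\langle1_\theta\rangle}.$$
We identify a trial $S$ with the site $(1+\sigma S)/2$.

We recall the invariance of the cascade [15], [16, Chapter 2]. Put $\Lambda_r=\ln Z$ and $\Lambda_j=x_j^{-1}\ln\mathbb E_{\omega_{j+1}}e^{x_j\Lambda_{j+1}}$. Then $\mathcal L(W)=\mathbb E\Lambda_0$. After a relabelling of the tree, the normalized weights $V_\alpha Z_\alpha$ form a cascade with the same parameters, independent of the variables $\omega$. These variables are now generated from the root down, independently for different children. The law of $\omega_0$ is unchanged, and that of $\omega_{j+1}$ is tilted by $e^{x_j(\Lambda_{j+1}-\Lambda_j)}$. For a product of independent weights the $\Lambda_j$ add. There are three consequences.

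- **(I1)** The law of the shape does not depend on the sites.
- **(I2)** Suppose that independent sites $W^i$ share the label $\alpha$, with weight $V_\alpha\prod_iW^i_\alpha(\sigma_i)$. Given the shape $\theta$, the spins of different sites are independent. For a set $I$ of replicas, $\prod_{a\in I}\sigma_i^a$ has conditional mean $Q^{W^i}_{|I|}(\theta|_I)$.
- **(I3)** Every site has the same multi-overlaps as some trial on the same cascade. Indeed, take $(W(+)-W(-))/Z$ and generate the tilted variables from independent ones.

A trial $S$ has overlaps $q_j=Q_2^S(j)$, with $0\le q_0\le\dots\le q_r\le1$. Their distribution function $x_S$ equals $0$ below $q_0$, $x_j$ on $[q_j,q_{j+1})$, and $1$ from $q_r$ on. The associated *Gaussian site* is
$$g_\alpha(\sigma)=\exp\big(\sigma y_\alpha-\lambda_2q_r/2\big),$$
where $y$ is the centred Gaussian field with covariance $\lambda_2q_{\alpha\wedge\alpha'}$.

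### 3.2 Branches

A *branch* $X$ is a finite tree with a root $o$ and with independent sites $W^i$ at its vertices. For given edge parameters it defines a site at the root,
$$W^{X,t}(\sigma_o)=\sum_{(\sigma_i)_{i\ne o}}\prod_iW^i(\sigma_i)\prod_{e=\{i,j\}}(1+t_e\sigma_i\sigma_j).$$
Let $\Xi$ be the last product, and let $\langle\cdot\rangle_0$ be the average at $t=0$. Then
$$\mathcal L(W^{X,t})-\mathcal L(W^{X,0})=\mathbb E\ln\langle\Xi\rangle_0,\qquad
Q_k^{W^{X,t}}(\theta)=\frac1{\mathbb P(\theta)}\,\mathbb E\frac{\langle1_\theta\prod_{a\le k}\sigma_o^a\Xi^a\rangle_0}{\langle\Xi\rangle_0^k}. \tag{9}$$
We have $|\Xi-1|\le\frac12$ in a complex polydisc whose radius depends only on the number of edges. There the two expressions are analytic, and by (I1) they are bounded by $\ln2$ and $3^k$.

We define $\mathcal L(X)$ and $Q_k^X$ by applying the operator $D_T$ of the underlying tree to $\mathcal L(W^{X,t})$ and $Q_k^{W^{X,t}}$. A site is a branch without edges. Let $g(X_1,\dots,X_n)$ be the branch obtained by joining the roots of independent copies of $X_1,\dots,X_n$ to a new root carrying $g$. We write $g(X^n)$ when all the arguments equal $X$. Let $(X,X')$ be the value of $\mathcal L$ on the tree obtained by joining the roots of $X$ and $X'$. Since $\mathcal L$ does not depend on the root,
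$$\mathcal L\big(g(X_1,\dots,X_n)\big)=\big(X_1,\,g(X_2,\dots,X_n)\big). \tag{10}$$
All these definitions extend multilinearly to formal linear combinations of branches. Put
$$|X|_\infty=\max_{k=2,4,\dots,2K+2}\ \max_\theta|Q_k^X(\theta)|,\qquad \|X\|^2={\sum_k}'\frac{\lambda_k}k\,\mathbb E\,Q_k^X(\theta)^2 .$$

**Lemma 4.** *For $1\le n\le K$ and any linear combinations of branches,*
$$(X,X')=-{\sum_k}'\frac{\lambda_k}k\,\mathbb E\,Q^X_k(\theta)Q^{X'}_k(\theta), \tag{11}$$
$$|g(X_1,\dots,X_n)|_\infty+|\mathcal L(g(X_1,\dots,X_n))|\le Cz^{-n}\prod_i|X_i|_\infty. \tag{12}$$
*For $n\ge2$ we also have*
$$|\mathcal L(g(X_1,\dots,X_n))|\le Cz^{1-n}\|X_1\|\,\|X_2\|\prod_{i\ge3}|X_i|_\infty. \tag{13}$$

*Proof.* Suppose first that the arguments are sites. The coefficient of $t^k$ in $\ln\langle1+t\sigma\sigma'\rangle_0$ is $-\langle\sigma\sigma'\rangle_0^k/k$ for even $k$. Thus (I2) gives (11).

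For the star with $n$ edges, expand (9) in powers of $\langle\Xi\rangle_0-1$. Each replica carries each $t_i$ at most once. By (I2), the coefficient of $t_1^{k_1}\cdots t_n^{k_n}$ in $\mathcal L$ is therefore a fixed finite linear combination of terms
$$\mathbb E\Big[\chi(\theta')\prod_{i\le n}Q^{X_i}_{k_i}(\theta'|_{I_i})\Big],\qquad |I_i|=k_i. \tag{14}$$
Here $\theta'$ is the shape of all the replicas involved, and $\chi$, with $|\chi|\le1$, depends only on the root site. For $Q_k(\theta)$ the same formula holds, with the expectation conditioned on the first $k$ replicas having shape $\theta$.

These identities are multilinear in the multi-overlaps. Applying them to the sites $W^{X_i,t}$, and then applying the operators of the inner edges, extends them to branches and to their combinations.

Now (12) follows from $\sum_k'\lambda_k=O(1/z)$. For (13), apply the Cauchy–Schwarz inequality to the first two factors of the product in (14), and use $\sum_k'\lambda_k(\mathbb E(Q_k^X)^2)^{1/2}\le Cz^{-1/2}\|X\|$. ∎

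### 3.3 Expansion of the cavity term

Let $\mathcal CS$ be the site $\prod_{i\le d}(1+\tau_i\sigma S^i)$ that appears in (6).

**Lemma 5.** *Let $F$ be either $\mathcal L$ or $Q_k(\theta)$ with $k\le2K+2$. Uniformly in $\theta$,*
$$F(\mathcal CS)=\sum_{n=0}^K\frac1{n!}F\big(g(S^n)\big)+O(z^{-K-1}).$$

*Proof.* For $u\in[0,1]$, let $W_u$ be the product of the Gaussian site with $(1-u)\lambda_2$ in place of $\lambda_2$ and of a Poisson$(uz)$ number of factors $1+\tau_i\sigma S^i$. Then $W_0=g$ and $W_1=\mathcal CS$. Let $F(W_u;t_1,\dots,t_n)$ be the value of $F$ after inserting $n$ further independent factors $1+t_i\sigma S^i$.

The Poisson part contributes $z\,\mathbb E[F(W_u;\tau)-F(W_u)]$ to $\partial_uF(W_u)$. The Gaussian part contributes $-\lambda_2[t^2]F(W_u;t)$. To check this, put $c_{ab}=\sigma^a\sigma^bq_{\alpha^a\wedge\alpha^b}$. The derivative in the variance parameter, computed by Gaussian integration by parts, and the coefficient $[t^2]$ both equal $-\frac12\mathbb E\langle c_{12}\rangle$ for $\mathcal L$. For the average of a function $O$ of $k$ replicas, both equal
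$$\mathbb E\Big\langle O\Big(\sum_{a<b\le k}c_{ab}-k\sum_{a\le k}c_{a,k+1}+\tfrac{k(k+1)}2c_{k+1,k+2}\Big)\Big\rangle .$$
Since $\tau$ is symmetric, only the even orders $k\ge4$ remain.

Each Taylor coefficient is again a finite sum of replica averages, so the computation can be iterated:
$$\partial_u^nF(W_u)=\sum_{k_1,\dots,k_n\ge4\text{ even}}\lambda_{k_1}\cdots\lambda_{k_n}[t_1^{k_1}\cdots t_n^{k_n}]F(W_u;t_1,\dots,t_n).$$
By (9) and Cauchy's estimate, the coefficients are at most $C^{k_1+\dots+k_n}$ for $n\le K+1$. Moreover $\lambda_{k+2}\le\beta^2z^{-1/2}\lambda_k$. Hence the series converges uniformly and is $O(z^{-n})$, and its terms with some $k_i>2K+2$ add up to $O(z^{-K-1})$. Taylor's formula in $u$ concludes the proof. ∎

### 3.4 Elimination of the multi-overlaps

Put $g$ at every vertex of a rooted tree $(T,o)$. The recursion for the $\Lambda_j$ is then the Cole–Hopf solution of (2) with $x=x_S$, and the tilted fields follow (3). Thus, before $D_T$ is applied,
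$$\mathcal L=\phi_T(0,0;t)-\frac{(|T|+1)\lambda_2}2,\qquad Q_k(\theta)=\mathbb E\prod_{a\le k}\partial_{y_o}\phi_T(q_r,Y^a_{q_r}). \tag{15}$$
The $Y^a$ solve (3). The Brownian motions of $Y^a$ and $Y^b$ agree until time $q_{\theta_{ab}}$ and have independent increments afterwards.

Consider the following combination of these Gaussian branches:
$$\rho=\sum_{|T|\le K}\frac1{|\mathrm{Aut}\,T|}\sum_{o\in T}(T,o).$$
Equivalently, each rooted tree has weight $1/|\mathrm{Aut}(T,o)|$. By (9), a branch with $n\ge1$ edges contributes $O(z^{-n})$ to $\mathcal L$ and to $|\cdot|_\infty$. In particular $|\rho|_\infty\le C$.

If the subtrees at the root are $X_i$ with multiplicities $n_i$, then $|\mathrm{Aut}(T,o)|=\prod_in_i!\,|\mathrm{Aut}X_i|^{n_i}$. Hence $\rho$ and $\sum_{n\le K}g(\rho^n)/n!$ agree on all trees with at most $K$ edges, and
$$\Big|\rho-\sum_{n=0}^K\frac{g(\rho^n)}{n!}\Big|_\infty=O(z^{-K-1}). \tag{16}$$

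**Proposition 6.** *Uniformly over all trials,*
$$\mathcal B(S)=\mathcal P_K(x_S;\lambda)-\frac{\lambda_2}4+\Big(\frac12+O(z^{-1})\Big)\|S-\rho\|^2+O(z^{-K-1}).$$

*Proof.* The second term of (6), with its sign, is $\sum_{k\text{ even}}\frac{\lambda_k}{2k}\mathbb E(Q^S_k)^2$. Its term $k=2$ equals $\frac{\lambda_2}4-\frac{\lambda_2}2\int s\,x_S\,ds$. Lemma 5, (11) and (15) give
$$\mathcal B(S)=\mathcal P_{SK}(x_S;\lambda_2)-\frac{\lambda_2}4+\mathcal R(S)+O(z^{-K-1}),\qquad
\mathcal R(X)=\sum_{n=1}^K\frac{\mathcal L(g(X^n))}{n!}-\frac12(X,X).$$

We first evaluate $\mathcal R(\rho)$. A tree with $1\le|T|\le K$ occurs in the sum once for each choice of a vertex, with total weight $(|T|+1)/|\mathrm{Aut}\,T|$. It occurs in $(\rho,\rho)$ once for each choice of an oriented edge, with total weight $2|T|/|\mathrm{Aut}\,T|$. As in Otter's enumeration of trees [17], the net weight is $1/|\mathrm{Aut}\,T|$. Therefore
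$$\mathcal P_{SK}(x_S;\lambda_2)+\mathcal R(\rho)=\mathcal P_K(x_S;\lambda)+O(z^{-K-1}).$$

Next put $\delta=S-\rho$, so that $|\delta|_\infty\le C$, and expand the polynomial $\mathcal R(\rho+\delta)$. By (10), the part linear in $\delta$ is
$$\Big(\delta,\ \sum_{n=0}^{K-1}\frac{g(\rho^n)}{n!}-\rho\Big).$$
The second argument is $O(z^{-K})$ by (12) and (16), so the pairing is $O(z^{-K-1})$ by (11). The term $-\frac12(\delta,\delta)$ equals $\frac12\|\delta\|^2$. Every other term is a star with at least two arguments $\delta$, and is $O(z^{-1})\|\delta\|^2$ by (13). ∎

Proposition 6 proves the inequality "$\ge$" in (8).

## 4 Behaviour of the tree functional near the SK point

We now prove Theorem 2. We allow $x$ to be any measurable function with $|x|\le2$. Lemma A of the Appendix provides the bounds used below.

### 4.1 Cancellations in the second variation

Fix $T$ and $t$, and write
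$$m=\nabla\phi_T,\qquad H=\nabla^2\phi_T,\qquad \mathcal A=\partial_s+\frac{\lambda_2}2\Delta+\lambda_2x\,m\cdot\nabla .$$
Norms of tensors are Euclidean. Inside expectations, functions are evaluated at $(s,Y_s)$. Differentiating (2) gives
$$\mathcal Am=0,\qquad\mathcal AH=-\lambda_2xH^2. \tag{17}$$
Since $\phi_T$ is even in $y$, its odd derivatives vanish at $y=0$.

To a bounded variation $\eta$ of $x$ we associate
$$A(s)=\lambda_2\int_s^1\eta(s')\,ds'.$$
Let $\xi$ solve $\mathcal A\xi=-\frac{\lambda_2}2A|H|^2$ with $\xi(1,\cdot)=0$, and put $w=\nabla\xi$. By Lemma A(ii), every derivative of $\xi(s,\cdot)$ in $(y,t)$ is bounded by $C\int_s^1|A|$.

**Lemma 7.** *The second derivative of $\phi_T(0,0;t)$ in the direction $\eta$ is*
$$\mathcal H_T(A)=\lambda_2\int_0^1\mathbb E\Big[A^2\operatorname{tr}H^3+2A\operatorname{tr}(H\nabla w)+x|w|^2\Big]ds. \tag{18}$$
*In particular, $\mathcal H_T(A)$ and each of its $t$-derivatives are $O(\|A\|_2^2)$, uniformly in $x$.*

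The point is that $\eta$ itself has disappeared, and only its integral remains.

*Proof.* The first and second variations $\psi_1,\psi_2$ of $\phi_T$ vanish at $s=1$ and satisfy
$$\mathcal A\psi_1=-\tfrac{\lambda_2}2\eta|m|^2,\qquad \mathcal A\psi_2=-\lambda_2x|\nabla\psi_1|^2-2\lambda_2\eta\,m\cdot\nabla\psi_1. \tag{19}$$
As $\mathcal A|m|^2=\lambda_2|H|^2$, we have $\psi_1=\frac12A|m|^2+\xi$, and so $\nabla\psi_1=AHm+w$. Hence
$$\psi_2(0,0)=\int_0^1\mathbb E\Big[\lambda_2x|AHm+w|^2-(A^2)'\,m\cdot Hm-2A'\,m\cdot w\Big]ds.$$
We integrate the last two terms by parts. There are no boundary terms, because $A(1)=0$ and $m(0,0)=0$. Using (17) and
$$\mathcal Aw=-\lambda_2xHw-\tfrac{\lambda_2}2A\nabla|H|^2, \tag{20}$$
Itô's formula gives
$$\frac d{ds}\mathbb E[m\cdot Hm]=\lambda_2\,\mathbb E\big[\operatorname{tr}H^3+m\cdot\nabla|H|^2-x|Hm|^2\big],$$
$$\frac d{ds}\mathbb E[m\cdot w]=\lambda_2\,\mathbb E\big[\operatorname{tr}(H\nabla w)-x\,m\cdot Hw-\tfrac12A\,m\cdot\nabla|H|^2\big].$$
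Multiply these by $A^2$ and $2A$ and substitute. All the terms containing $m$ cancel, and (18) remains. The bounds follow from Lemma A(ii) and the bound on $\xi$. ∎

For the tree with one vertex there is a matching lower bound. It is a quantitative form of the strict convexity proved by Auffinger and Chen [18].

**Lemma 8.** *For the tree $\bullet$ with one vertex, $\mathcal H_\bullet(A)\ge c\|A\|_2^2$, with $c>0$ uniform over $|x|\le2$ and over $\lambda_2$ in compact subsets of $(0,\infty)$.*

*Proof.* Now $H$ and $w$ are scalars, and a subscript $y$ denotes a derivative. By (17) and the Feynman–Kac formula,
$$H(s,y)=\mathbb E\Big[\cosh^{-2}(Y_1)\,e^{\lambda_2\int_s^1xH}\ \Big|\ Y_s=y\Big]\ge c\,e^{-2|y|}.$$
The drift of $Y$ is bounded. Thus $\mathbb EH^3\ge c$, and all negative powers of $H$ are integrable. From (17) and (20),
$$\mathcal A\frac{w^2}H=\lambda_2\Big[\frac{(w_y-wH_y/H)^2}H-2AwH_y-xw^2\Big].$$
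The expectation of the right side integrates to zero, since $w(1,\cdot)=0$ and $w(0,0)=0$. We use this to eliminate $xw^2$ from (18), and then apply the Cauchy–Schwarz inequality:
$$\mathcal H_\bullet(A)=\lambda_2\int_0^1\mathbb E\frac{(AH^2+w_y-wH_y/H)^2}H\,ds\ \ge\ \lambda_2\int_0^1\mathbb E[H^3]\,\tilde A^2\,ds,$$
where
$$\tilde A=A+\frac{\mathbb E[Hw_y-wH_y]}{\mathbb EH^3}.$$
The bound on $\xi$ gives $|A(s)|\le|\tilde A(s)|+C\int_s^1|A|$. By Gronwall's inequality, $\|A\|_2\le C\|\tilde A\|_2$. ∎

In (4), every tree with an edge carries a factor $\lambda_k$ with $k\ge4$. The two lemmas therefore show that, for $\lambda$ near $\lambda^\beta$ and all $|x|\le2$,
$$d^2\mathcal P_K(x;\lambda)[\eta,\eta]\ge c\|A\|_2^2. \tag{21}$$

### 4.2 The stationarity equations

For a polynomial $P$ in the $y$-derivatives of $\phi_T$, put
$$[\![P]\!](s)=\sum_{|T|\le K}\frac{D_T\,\mathbb EP(s,Y_s)}{|\mathrm{Aut}\,T|}.$$
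By (19),
$$d\mathcal P_K[\eta]=\frac{\lambda_2}2\int_0^1\eta\,G\,ds,\qquad G(s)=[\![\,|m|^2]\!](s)-s. \tag{22}$$
Let $\mathcal N=[\![\,|\nabla^3\phi|^2]\!]$ and $\mathcal M=[\![\operatorname{tr}H^3]\!]$. Then (17) and evenness give
$$G(0)=0,\qquad G'=\lambda_2[\![\,|H|^2]\!]-1,\qquad G''=\lambda_2^2(\mathcal N-2x\mathcal M),\qquad\mathcal N(0)=0. \tag{23}$$
Near $\lambda^\beta$ we have $\mathcal M\ge c>0$.

Let $x$ be built from $(p,q)\in C[0,1]\times(0,1)$ as in (5), and define
$$\mathcal F(p,q,\lambda)=\Big(v\mapsto p(v)-\frac{\mathcal N(qv)}{2\mathcal M(qv)},\ \ G'(0)\Big)\in C[0,1]\times\mathbb R .$$
By (23), $\mathcal F=0$ if and only if $G=0$ on $[0,q]$. For the SK model the equation $x=\mathcal N/2\mathcal M$ is well known [19, 13]. The density of $x_\beta$ is positive, so small smooth variations of either sign, supported inside $(0,q_\beta)$, are admissible. Hence $\mathcal F(p_\beta,q_\beta,\lambda^\beta)=0$.

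We apply the implicit function theorem at this point. Map the time intervals $[0,q]$ and $[q,1]$ affinely onto $[0,1]$ and $[1,2]$. The coefficients of (2) then depend smoothly on $(p,q,\lambda_2)$ in the supremum norm. By Lemma A(iii), the ratio $\mathcal N(qv)/2\mathcal M(qv)$ is a smooth function of $(p,q,\lambda)$ with values in $C^1[0,1]$. Thus $\mathcal F$ is smooth, and its derivative in $(p,q)$ is the identity plus a compact operator. It suffices to prove that this derivative is injective.

Let $(\dot p,\dot q)$ be in its kernel. Let $x_h$ and $G_h$ correspond to $(p_\beta+h\dot p,\,q_\beta+h\dot q,\,\lambda^\beta)$. Since $\mathcal F=o(h)$, (23) gives $G_h,G_h'=o(h)$ on $[0,q_\beta+h\dot q]$. The second derivatives of $G_h$ and $G_0$ are bounded, so $G_h-G_0=o(h)$ on the whole support of $x_h-x_0$. Also $\|x_h-x_0\|_1=O(h)$. By (21) and (22),
$$\int_0^1\Big(\int_s^1(x_h-x_0)\Big)^2ds\le C\int_0^1(G_h-G_0)(x_h-x_0)\,ds=o(h^2).$$
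For $v=s/q_\beta<1$, the derivative of $\int_s^1x_h$ at $h=0$ is
$$q_\beta\int_v^1\dot p+\dot q\Big(\int_v^1p_\beta+v\,p_\beta(v)-1\Big).$$
By Fatou's lemma this continuous function vanishes. Letting $v\to1$ gives $\dot q=0$, because $p_\beta(1)<1$. Then $\dot p=0$.

We obtain a smooth family $(p_\lambda,q_\lambda)$ with $G=0$ on $[0,q_\lambda]$. As $p_\lambda$ equals the ratio above, it is continuous in $\lambda$ in the $C^1$ norm, and $p_\lambda(0)=0$. Therefore $p_\lambda'>0$ and $p_\lambda(1)<1$ near $\lambda^\beta$. In particular $x_\lambda$ is a distribution function.

### 4.3 The region above the largest overlap

We claim that $G\le0$ on $[q_\lambda,1]$. On this interval $G''=\lambda_2^2(\mathcal N-2\mathcal M)$ is uniformly Lipschitz. At $q_\lambda$ it equals $2\lambda_2^2\mathcal M\,(p_\lambda(1)-1)\le-c$. Since $G(q_\lambda)=G'(q_\lambda)=0$, we have $G'\le0$ on an interval of fixed length to the right of $q_\lambda$. By continuity in $\lambda$, it remains to show that $G'<0$ on $(q_\beta,1]$ when $\lambda=\lambda^\beta$.

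We use a factorization of the field distribution that also appears in [13]. Take the tree with one vertex, write $q=q_\beta$, and let $x$ be a step distribution function equal to $1$ on $[q,1]$. The density of $Y_s$, multiplied by $e^{-x(s)\phi(s,\cdot)}$, follows the heat equation between the jumps of $x$. At a jump of size $\gamma$ it is multiplied by $e^{-\gamma\phi}$. As $\phi$ is even and convex, this function stays even and log-concave.

The density of $Y_q$ is thus $\kappa(y)\cosh y$, with $\kappa$ even and log-concave. For $s>q$,
$$\mathbb E\cosh^{-4}Y_s=e^{-\beta^2(s-q)/2}\,\mathbb E\big[(\kappa*\cosh^{-3})(\beta B_{s-q})\big]\le e^{-\beta^2(s-q)/2}\,\mathbb E\cosh^{-4}Y_q,$$
because the convolution is even and log-concave, hence largest at $0$. By approximation the inequality holds for $x_\beta$. On $[q,1]$ we have $H=\cosh^{-2}y$, and $G'(q)=0$. Hence $G'(s)\le e^{-\beta^2(s-q)/2}-1<0$, which proves the claim.

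For every distribution function $x$ we now have
$$\int_0^1(x-x_\lambda)G\,ds=\int_{q_\lambda}^1(x-1)G\,ds\ge0.$$
With (21) and (22) this gives
$$\mathcal P_K(x;\lambda)-\mathcal P_K(x_\lambda;\lambda)\ge c\int_0^1\Big(\int_s^1(x-x_\lambda)\Big)^2ds. \tag{24}$$
So $x_\lambda$ is the unique minimizer. The minimum is smooth in $\lambda$ by Lemma A(iii). This proves Theorem 2. ∎

## 5 Construction of nearly optimal order parameters

It remains to prove "$\le$" in (8). The combination $\rho$ involves derivatives and need not be a trial, so we must approximate it by one. The cavity map contracts errors in the higher multi-overlaps, but not those in the two-replica overlap. We restore the latter after each iteration by a random change of levels.

Choose $r$ so that $h=q_\lambda/r\le z^{-K-1}$. Put $q_j=jh$ for $j\le r$, and $x_j=x_\lambda(q_j+h/2)$ for $j<r$. The corresponding step function is within $O(h)$ of $x_\lambda$ in $L^1$. Let $g$ and $\rho$ be built from these data. They have three properties.

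First, $m(s,Y_s)$ is a martingale, so (15) and (22) give $Q_2^\rho(j)=q_j+G(q_j)$, with $G$ computed for the step function. By Lemma A(iii) and Section 4.2,
$$Q_2^\rho(j)=q_j+O(h). \tag{25}$$

Second, $Q_k^\rho(\theta)=0$ if some class of the relation $\theta_{ab}\ge1$ has odd size. Indeed $q_0=0$, so different classes are independent in (15), and the law of each is invariant under $Y\to-Y$.

Third, let $\pi:\{0,\dots,r\}\to\{0,\dots,r\}$ be nondecreasing, and apply it to the entries of $\theta$. Then
$$|Q_k^\rho(\pi\theta)-Q_k^\rho(\theta)|\le C\max_j|q_{\pi(j)}-q_j|. \tag{26}$$
To see this, regard $(Y^1,\dots,Y^k)$ in (15) as one diffusion. Replacing $\theta$ by $\pi\theta$ changes only its noise covariance, on a set of times of length at most $k^2\max_j|q_{\pi(j)}-q_j|$. Lemma A(ii), applied to the difference of the two backward equations, gives (26).

**Lemma 9.** *For $0\le n\le K$ there is a trial $S_n$ on this cascade whose overlaps are exactly $q_0,\dots,q_r$ and which satisfies $|S_n-\rho|_\infty\le Cz^{-n}$.*

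*Proof.* We first describe how to correct the overlaps of a trial $S$ with $Q_2^S(0)=0$. Use one more variable $\omega_{r+1}$ to draw a spin $\sigma$ with mean $S$. Put
$$M_l=\mathbb E[\sigma\mid\omega_0,\dots,\omega_l],\qquad c_l=\mathbb EM_l^2.$$
Then $0=c_0\le\dots\le c_{r+1}=1$, and $c_l=Q_2^S(l)$ for $l\le r$.

Let $U$ be uniform on $[0,1]$. For each $j\le r$, take the index $l$ with $c_l\le q_j<c_{l+1}$. Set $\pi(j)=l+1$ if $c_l+U(c_{l+1}-c_l)<q_j$, and $\pi(j)=l$ otherwise. The map $\pi$ is nondecreasing, and $\mathbb E\,c_{\pi(j)}=q_j$.

Define a new trial $\hat S$ as follows. At level $0$ it reveals $U$ and $\omega_0,\dots,\omega_{\pi(0)}$. At level $j\ge1$ it reveals the $\omega_l$ with $\pi(j-1)<l\le\pi(j)$. Its value is $M_{\pi(r)}$. Its overlaps are exactly the $q_j$. Conditionally on a value of $U$ with $\pi(r)\le r$, its multi-overlaps are $Q_k^S(\pi\theta)$.

Applying this construction to $S=0$ gives $S_0$. Suppose that $S_n$ has been constructed, with $n<K$, and put $\epsilon=z^{-n-1}\ge h$. The Gaussian site of $S_n$ is $g$. Hence Lemma 5, (12) and (16) give
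$$|\mathcal CS_n-\rho|_\infty\le C\epsilon.$$
By (I3), replace $\mathcal CS_n$ by a trial. Multiply this trial by an independent symmetric sign revealed at level $1$, and call the result $S$. The sign sets to zero the multi-overlaps of shapes with an odd class, and leaves the others unchanged. By the second property of $\rho$, we still have $|S-\rho|_\infty\le C\epsilon$, and now $Q_2^S(0)=0$.

Put $S_{n+1}=\hat S$. By (25), $c_l=q_l+O(\epsilon)$ for $l\le r$. Since $q_r=q_\lambda$ is bounded away from $1$,
$$\mathbb P\big(\pi(r)=r+1\big)=\frac{(q_r-c_r)_+}{1-c_r}=O(\epsilon).$$
Outside this event, the definition of $\pi$ gives $\max_j|q_{\pi(j)}-q_j|\le h+C\epsilon$. There (26) yields
$$Q_k^S(\pi\theta)=Q_k^\rho(\pi\theta)+O(\epsilon)=Q_k^\rho(\theta)+O(\epsilon).$$
Averaging over $U$ gives $|S_{n+1}-\rho|_\infty\le C\epsilon$. ∎

Insert $S_K$ into Proposition 6. We have $\|S_K-\rho\|^2=O(z^{-2K-1})$ and $\mathcal P_K(x_{S_K};\lambda)=\Pi_K(\lambda)+O(h)$. This proves (8), and with it Theorems 3 and 1. ∎

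The argument also determines the Mézard–Parisi overlap distribution to any order.

**Corollary 10.** *Let $\beta>1$, let $z$ be large, and let $\lambda$ be given by (1). Every trial with $\mathcal B(S)\le\inf\mathcal B+z^{-K-1}$ satisfies $\|x_S-x_\lambda\|_1\le Cz^{-(K+1)/4}$.*

*Proof.* Put $A(s)=\int_s^1(x_S-x_\lambda)$. Proposition 6, (8) and (24) give $\|A\|_2^2\le Cz^{-K-1}$. A distribution function is within $\ell$ in $L^1$ of its average over $[s,s+\ell]$. Hence $\|x_S-x_\lambda\|_1\le2\ell+2\|A\|_2/\ell$. Take $\ell=z^{-(K+1)/4}$. ∎

## 6 Evaluation of $f_1$ and $f_2$ and conclusions

Take $\beta>1$ and $K=2$, and put $\varepsilon=1/z$ and $b_k=\beta^k\,\mathbb EJ^k$. Up to $O(\varepsilon^3)$,
$$\lambda_2=\beta^2-\tfrac23b_4\varepsilon+\tfrac{17}{45}b_6\varepsilon^2,\qquad\lambda_4=b_4\varepsilon-\tfrac43b_6\varepsilon^2,\qquad\lambda_6=b_6\varepsilon^2.$$
Besides the single vertex, only the edge and the path with two edges contribute. Define
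$$U_k=-k\,[t^k]\phi_{\rm edge}(0,0;t),\qquad U_{44}=[t_1^4t_2^4]\phi_{\rm path}(0,0;t).$$
By the computation that gave (11), $U_k$ is the mean square overlap of $k$ replicas of the Gaussian site. The functional to be minimized is
$$\mathcal P_{SK}+\frac{\lambda_4}8(1-U_4)+\frac{\lambda_6}{12}(1-U_6)+\frac{\lambda_4^2}2U_{44}+O(\varepsilon^3)=R_0+\varepsilon R_1+\varepsilon^2R_2+O(\varepsilon^3).$$
Here $R_0=\mathcal P_{SK}(\cdot;\beta^2)$. Writing $\partial=\partial/\partial\lambda_2$ at fixed $x$, and evaluating at $\lambda_2=\beta^2$, we have
$$R_1=b_4\Big[\frac{1-U_4}8-\frac23\partial\mathcal P_{SK}\Big],$$
$$R_2=b_6\Big[\frac{17}{45}\partial\mathcal P_{SK}-\frac{1-U_4}6+\frac{1-U_6}{12}\Big]+b_4^2\Big[\frac29\partial^2\mathcal P_{SK}+\frac{\partial U_4}{12}+\frac{U_{44}}2\Big].$$

By (22) and (23), the gradient of $R_1$ is a Lipschitz function of $s$ that vanishes at $0$. After an integration by parts, $dR_1(x_\beta)[\eta]$ is thus a bounded linear functional $\ell(A)$ of $A=\beta^2\int_s^1\eta\in L^2$. Let $\mathcal H_\bullet$ be the quadratic form (18) at $x_\beta$. We claim that
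$$-\beta f_1=R_1(x_\beta),\qquad -\beta f_2=R_2(x_\beta)+\min_{A\in L^2[0,q_\beta]}\Big\{\tfrac12\mathcal H_\bullet(A)+\ell(A)\Big\}. \tag{27}$$

To prove this, let $x_\varepsilon$ be the minimizer. By Theorem 2, $\|x_\varepsilon-x_\beta\|_1=O(\varepsilon)$, and $\varepsilon^{-1}\beta^2\int_s^1(x_\varepsilon-x_\beta)$ converges in $L^2$ to some $\dot A$ supported in $[0,q_\beta]$. The gradient of $R_0$ at $x_\beta$ vanishes on $[0,q_\beta]$ and is $O((s-q_\beta)^2)$ beyond it, so $dR_0[x_\varepsilon-x_\beta]=O(\varepsilon^3)$. The form (18) is continuous in $x\in L^1$. Therefore the minimum equals
$$R_0+\varepsilon R_1+\varepsilon^2\big(R_2+\tfrac12\mathcal H_\bullet(\dot A)+\ell(\dot A)\big)+o(\varepsilon^2),$$
with the $R_i$ evaluated at $x_\beta$.

Moreover, the first variation at $x_\varepsilon$ vanishes for every $\eta$ supported in a compact subset of $[0,q_\beta)$, once $\varepsilon$ is small. Dividing this identity by $\varepsilon$ gives $\mathcal H_\bullet(\dot A,A)+\ell(A)=0$ for a dense set of $A\in L^2[0,q_\beta]$. Thus $\dot A$ attains the minimum in (27), and the claim follows.

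At $x_\beta$ one has $U_2=\int s^2dx_\beta$ and $\partial\mathcal P_{SK}=(1-U_2)/4$ [20]. The first formula in (27) becomes
$$f_1(\beta)=\frac{\beta^3\,\mathbb EJ^4}{24}\,\big(1-4U_2+3U_4\big).$$
For binary couplings this is the coefficient of [8, 9, 10], where $U_4$ is written as a sum over five ultrametric diagrams. The last term of $f_2$ is the response of the order parameter. Lemma 8 shows that it is finite in spite of marginal stability.

We conclude that, for the zero-field Poissonian model at any fixed positive temperature, perturbation theory around infinite connectivity is valid to every order. In the spin glass phase its coefficients are generated by the functional (4). Our constants are not uniform as $\beta\downarrow1$ or $\beta\to\infty$. In particular, the results do not address the zero-temperature limit of the $f_k$ discussed in [10], and we make no claim that the series converges.

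## Appendix. Regularity of the Parisi equation on a tree

These estimates are standard in one dimension [19, 21]. On a bounded time interval, consider
$$\partial_s\phi+\tfrac12\big(\mu(s)\Delta\phi+\nu(s)|\nabla\phi|^2\big)=0$$
with the terminal condition of (2). The coefficients are bounded and measurable, and $\mu\ge\mu_0>0$. Let $Y$ be the diffusion with generator $\mathcal G=\frac\mu2\Delta+\nu\nabla\phi\cdot\nabla$, started at $0$. Let $\|\cdot\|_{C^n}$ be the supremum norm of the derivatives in $(y,t)$ of order at most $n$. Constants may depend on the tree, on $n$ and on the bounds for $\mu$ and $\nu$.

**Lemma A.**

*(i) Every derivative of $\phi$ in $(y,t)$ of positive order is bounded.*

*(ii) If $(\partial_s+\mathcal G)\psi=-F$, then for $s\le s_1$*
$$\|\psi(s)\|_{C^n}\le C_n\Big(\|\psi(s_1)\|_{C^n}+\int_s^{s_1}\|F\|_{C^n}\Big).$$
*The same holds for any generator whose drift has bounded derivatives in $(y,t)$ and whose diffusion matrix, possibly degenerate, depends only on time.*

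*(iii) Let $P$ be a polynomial in the $y$-derivatives of $\phi$ of positive order, and let $e_P(s)=\mathbb EP(s,Y_s)$. Then $\phi(0,0)$, $e_P(s)$ and their $t$-derivatives are Lipschitz functions of $(\mu,\nu)$ in the $L^1$ norm, and $C^\infty$ functions in the $L^\infty$ norm, uniformly in $s$. Moreover $e_P'=\mu\,e_{P_1}+\nu\,e_{P_2}$ for two polynomials $P_1,P_2$ of the same kind.*

*Proof.* Suppose that the drift has bounded derivatives. Since the noise is additive, the derivatives of the stochastic flow in $(y,t)$ are bounded deterministically. Differentiating the probabilistic representation of $\psi$ then gives the estimate in (ii).

For (i), take first step coefficients, for which the Cole–Hopf formula gives a solution with bounded derivatives. We need bounds that do not depend on the steps. A first derivative $\partial\phi$ satisfies $(\partial_s+\mathcal G)\partial\phi=0$, so it is bounded by its terminal values. Duhamel's formula for the heat equation then gives
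$$\|\nabla\partial\phi(s)\|_\infty\le C+C\int_{s'>s}(s'-s)^{-1/2}\|\nabla\partial\phi(s')\|_\infty\,ds',$$
and the singular Gronwall inequality bounds $\nabla\partial\phi$. The second derivatives in $t$ now solve linear equations with bounded sources. For a derivative of order $n\ge3$, the source is at most linear in the derivatives of order $n$, with coefficients that are already bounded. The maximum principle and Gronwall's inequality complete the induction.

The difference of two solutions $\phi,\tilde\phi$ solves a linear equation with drift $\frac\nu2(\nabla\phi+\nabla\tilde\phi)$ and source
$$\tfrac12\big[(\mu-\tilde\mu)\Delta\tilde\phi+(\nu-\tilde\nu)|\nabla\tilde\phi|^2\big].$$
By (ii), it is bounded in every $C^n$ norm by a constant times the $L^1$ distance of the coefficients. This extends the solution and (i) to measurable coefficients.

Each formal variation of $\phi$ in $(\mu,\nu)$ solves a linear equation whose source is a polynomial in derivatives of lower variations. By induction and (ii), the Taylor remainder of order $k$ is $O(\|(\delta\mu,\delta\nu)\|_\infty^{k+1})$ in every $C^n$ norm, locally uniformly in $(\mu,\nu)$. This proves smoothness.

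Finally, $e_P(s)$ is the value at $(0,0)$ of the solution of $(\partial_{s'}+\mathcal G)\psi=0$ that equals $P$ at time $s$. The same arguments apply to it, uniformly in $s$. The expression for $e_P'$ is Itô's formula. ∎
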